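# A Graph Criterion for the Generic Stabilizability and Controllability of Networks of 1D Linear Hyperbolic Balance Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which networks of first-order linear hyperbolic balance laws are stabilizable for generic values of their coefficients. The transport speeds are fixed, constant, and distinct within each subsystem. The boundary gains are independent real parameters placed on an arbitrary directed graph, and the uncontrolled boundary dynamics may be unstable. We introduce *traps*, which are sets of characteristics defined by a counting condition involving the delays around cycles. If every subsystem is accessible from an input and there is no trap, a generic network is stabilizable at every exponential rate by sampled state feedback. Otherwise, an open set of coefficients yields networks that cannot be stabilized by square-integrable controls. Generic exact controllability holds exactly when, in addition, the graph has no dilation. This is a counterpart of Lin's structural controllability theorem for hyperbolic networks. When the transit times are rationally independent, traps are detected in polynomial time. The criterion disproves a conjecture of Braun, Auriol and Brivadis, according to which a non-actuated cycle rules out stabilizability. For rationally independent transit times, a non-actuated ring of $2\times2$ systems of any length is generically stabilizable through three actuated branches at consecutive junctions, whereas branches at every second junction of an even ring do not suffice.

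## I. Introduction

Canals, pipelines and roads are commonly modeled by one-dimensional hyperbolic Partial Differential Equations (PDEs) joined at their ends [3]. In such a network the interconnection graph is known, the reflection and transmission gains are uncertain, and only a few junctions can be equipped with actuators. The first design question is therefore whether a given placement of actuators suffices for a given graph.

When all incoming characteristics at one boundary are actuated, backstepping provides stabilizing controllers [4], [5], and controllability is well understood [6]. Braun, Auriol and Brivadis [1] recently treated arbitrary boundary and in-domain actuation, building on their corona-based design [2]. Their result applies to networks with cycles under two assumptions: the system without in-domain couplings is exponentially stable, and a Fattorini–Hautus condition holds. They ask how the latter is related to the graph, and conjecture that it cannot hold when the network has a non-actuated cycle.

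Several results point in this direction. For the wave equation with Kirchhoff junctions and Dirichlet ends, exact controllability requires the control region to meet every cycle [7], [8]. Chitour, Fueyo, Mazanti and Sigalotti [9] gave frequency-domain controllability tests for hyperbolic systems with diagonal source terms, and deduced a topological obstruction for flows in networks. These graph conditions depend on particular junction laws. In finite dimension there is a general answer, due to Lin [10]: a pair of matrices with a prescribed zero pattern is generically controllable if and only if its graph is accessible and has no dilation. Related results exist for discrete-time systems with delays [11], and generic reachability over polynomial rings, without a zero pattern, is studied in [12]. To our knowledge, no criterion of Lin's type is available for hyperbolic networks with incommensurate transit times.

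We establish such a criterion for every graph and every vector of transit times, the speeds being constant and distinct within each subsystem. It consists of Lin's two conditions and a new one, the absence of traps. A trap is a part of the network that can carry high-frequency oscillations out of reach of the inputs, for an open set of gains. Accessibility and the absence of traps characterize generic stabilizability. The absence of dilations must be added for generic exact controllability. No open-loop stability is assumed. As a consequence, a non-actuated cycle is neither necessary nor sufficient for the failure of generic stabilizability.

The analytic part of the proof combines known tools: the corona theorem [13], used for related purposes in [2], the compactness of in-domain perturbations [14], [15], and the compactness-uniqueness argument of [16]. It leads to a rank condition on a torus, in the spirit of [9], [17]. The main step is to decide when this condition holds for generic sparse real gains. For this we combine Rado's transversal theorem [18] with the formula of Draisma, Rau and Yuen for the dimension of an amoeba [19]. Amoebas of linear spaces and of complete intersections are studied, with other aims, in [20], [21].

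Section II describes the networks and the graph conditions, and Section III states the main results. Section IV reduces the control problems to rank conditions. Section V analyzes these conditions for generic coefficients and proves the main theorem. Section VI contains the algorithm and the application to cycles. The analytic proofs are given in the appendices.

**Notation.** We set $\mathcal X=L^2((0,1),\mathbb R^N)$ and $\langle\varphi,w\rangle=\int_0^1\varphi^\top w\,dx$. Spaces are complexified when needed, and $\top$ denotes transposition for this bilinear pairing. The canonical basis vectors are $e_i$. For $z\in(\mathbb C^*)^n$ and $a\in\mathbb Z^n$, we write $z^a=\prod_k z_k^{a_k}$ and $\operatorname{Log}z=(\log|z_k|)_k$. A set is *null* if it has Lebesgue measure zero, and *residual* if its complement is meagre.

## II. Problem Formulation

### A. System considered

The network has $N$ scalar transport equations, called *channels*, and $d$ inputs. Channels and inputs are together called *nodes*. Channel $j$ has a constant speed $\lambda_j\neq0$ and transit time $\tau_j=1/|\lambda_j|$. For an input $j$ we set $\tau_j=0$. The channels are partitioned into *subsystems*. As in [1], the speeds within each subsystem are pairwise distinct and take both signs.

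For $t>0$ and $x\in[0,1]$, the state satisfies
$$
\partial_tw+\Lambda\partial_xw=\Sigma(x)w+h(x)U(t),\qquad r(t)=Ky(t)+BU(t),\tag{1}
$$
where $\Lambda=\operatorname{diag}(\lambda_j)$. The incoming and outgoing traces are $(r_j,y_j)=(w_j(t,0),w_j(t,1))$ if $\lambda_j>0$, and $(r_j,y_j)=(w_j(t,1),w_j(t,0))$ otherwise.

A *pattern* consists of a set of arcs $j\to i$ from nodes to channels and, for each input, a possibly empty set of subsystems on which it acts in-domain. It defines two coefficient spaces.

- $\mathcal G$ is the space of real *gains* $(K,B)$ such that the entry $K_{ij}$ or $B_{ij}$ vanishes unless $j\to i$.
- $\mathcal C$ is the Banach space of continuous real pairs $(\Sigma,h)$ with the following zeros. The entry $\Sigma_{ij}$ vanishes unless $i\ne j$ belong to the same subsystem. The entry $h_{ij}$ vanishes unless input $j$ acts in-domain on the subsystem of $i$.

This includes the port-networks of [1], and no folding is needed. We write the solution of (1) as $w(t)=e^{t\mathcal A}w_0+\Phi_tU$; its construction is recalled in Section IV.

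### B. Stabilization Objective

**Definition II.1.** Let $\omega\geq0$. System (1) is:

1. *open-loop $\omega$-stabilizable* if, for every $w_0\in\mathcal X$, there is a control with $e^{\omega t}U\in L^2(0,\infty)$ for which $e^{\omega t}\|w(t)\|$ is bounded;
2. *$\omega$-stabilizable* if there are $T,C,\varepsilon>0$ and a bounded linear operator $F:\mathcal X\to L^2((0,T),\mathbb R^d)$ such that the sampled state feedback
$$U(kT+t)=(Fw(kT))(t),\qquad 0\le t<T,\quad k=0,1,\dots,$$
gives $\|w(t)\|\le Ce^{-(\omega+\varepsilon)t}\|w_0\|$;
3. *rapidly stabilizable* if it is $\omega$-stabilizable for every $\omega$;
4. *exactly controllable* if $\Phi_T$ maps $L^2((0,T),\mathbb R^d)$ onto $\mathcal X$ for some $T$.

We call (1) *unstabilizable* if it is not open-loop $0$-stabilizable. In that case all four properties fail.

**Definition II.2.** For a fixed pattern and fixed speeds, a property holds *generically* if, for every $(K,B)$ outside a null and meagre subset of $\mathcal G$, it holds for all $(\Sigma,h)$ in a residual subset of $\mathcal C$.

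### C. Graph Conditions

The first two conditions are adapted from [10].

**Definition II.3.** The pattern is *accessible* if every nonempty set of subsystems either receives an arc from an input or from a channel outside the set, or contains a subsystem with in-domain actuation. A *dilation* is a set $S$ of channels such that fewer than $|S|$ nodes have an arc into $S$.

For a set $S$ of channels, let $\bar S$ consist of $S$ and all nodes having an arc into $S$. For $J\subset\bar S$, we define a bipartite multigraph $G_S(J)$, whose vertices are called *columns* and *rows*. Its edges are:

- an edge of length $\tau_j$ between column $j$ and row $i$, for each arc $j\to i$ with $j\in J$ and $i\in S$;
- an edge of length $0$ between column $j$ and row $j$, for each $j\in J\cap S$.

Its vertices are the endpoints of these edges, so its set of columns is $J$. The *delay* of a cycle is the alternating sum of the lengths of its edges. Let $\nu_S(J)$ be the number of rows, $\kappa_S(J)$ the number of connected components, and $q_S(J)$ the dimension over $\mathbb Q$ of the span of the cycle delays. Set
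$$
\delta_S(J)=2\big(|J|-\nu_S(J)+\kappa_S(J)\big)-q_S(J).\tag{2}
$$

**Definition II.4 (Trap).** A nonempty set $S$ of channels is a *trap* if $\delta_S(J)\le1$ for every $J\subset\bar S$.

The count has a simple meaning. A high-frequency adjoint mode supported on $S$ must satisfy one complex equation for each column. The columns in $J$ involve $\nu_S(J)-\kappa_S(J)$ complex amplitudes, up to scalings. The frequency supplies $q_S(J)$ independent real phases, and the growth rate supplies one more real unknown. A trap is a support on which no family of equations is overdetermined.

## III. Main Results

**Theorem III.1.** *Fix a pattern and speeds as in Section II-A.*

1. *If the pattern is accessible and has no trap, then (1) is generically rapidly stabilizable. If it also has no dilation, then (1) is generically exactly controllable.*
2. *If there is a trap, then there is a nonempty open subset of $\mathcal G$ on which (1) is unstabilizable for every $(\Sigma,h)\in\mathcal C$.*
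3. *If the pattern is not accessible, then (1) is unstabilizable on a nonempty open subset of $\mathcal G\times\mathcal C$.*
4. *If there is a dilation, then (1) is never exactly controllable.*

*In particular, both sufficient conditions in item 1 are necessary.*

For almost all speeds the transit times are rationally independent. The criterion then depends only on the graph, and it can be tested efficiently.

**Theorem III.2.** *If $\tau_1,\dots,\tau_N$ are rationally independent, Algorithm 1 below finds a trap, or certifies that there is none, in time polynomial in $N+d$.*

The proof of Theorem III.1 has three steps.

1. Stabilizability is reduced to the Fattorini–Hautus condition and a rank condition that involves only the gains and the transit times.
2. The failure of the rank condition is written as a sparse polynomial system with prescribed moduli. Its generic solvability is decided by (2).
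3. Accessibility is shown to make the Fattorini–Hautus condition generic.

**Remark III.1.** Taking $J=\bar S$ shows that a trap satisfies $2|\bar S\setminus S|+1\le q_S(\bar S)$. If the transit times are commensurate, then $q_S\le1$, so a trap receives no arc from outside. Traps that are connected to the inputs are thus a consequence of incommensurability.

**Remark III.2.** The gains are treated as independent parameters. Junction laws that tie them together, such as Kirchhoff conditions, may lie in the exceptional null set. We also make no claim of robustness to delays in the feedback loop, which cannot be expected when the uncontrolled boundary dynamics are unstable [22].

## IV. Difference Equation Reformulation

### A. The Principal Part

The *principal part* is system (1) with $\Sigma=0$ and $h=0$. Let $\theta_j(x)$ be the travel time from the inflow end of channel $j$ to $x$, so that $\theta_j'=1/\lambda_j$. Define initial histories on $(-\tau_j,0)$ by $r_j(-\theta_j(x))=w_{0,j}(x)$. The solution of the principal part is $w^0_j(t,x)=r_j(t-\theta_j(x))$, where
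$$
r(t)=K\operatorname{col}\big(r_j(t-\tau_j)\big)+BU(t),\qquad t>0.\tag{3}
$$
We write $w^0(t)=e^{t\mathcal A_0}w_0+\Phi^0_tU$. The solution of (1) is the unique continuous solution of
$$
w(t)=w^0(t)+\int_0^te^{(t-t')\mathcal A_0}\big(\Sigma w(t')+hU(t')\big)\,dt'.\tag{4}
$$

**Lemma IV.1.** *For every $T>0$, the operators $e^{T\mathcal A}-e^{T\mathcal A_0}$ and $\Phi_T-\Phi_T^0$ are compact.*

Results of this kind go back to [14]; see also [15]. Appendix A gives a proof in the present setting.

### B. Rank Conditions

Let $\upsilon\in\mathbb R^{n_2}$ list a basis of the additive group generated by the transit times. Its entries are rationally independent, and $\tau_j=\ell_j\cdot\upsilon$ with $\ell_j\in\mathbb Z^{n_2}$. For $\sigma\in\mathbb R$, consider the condition
$$
\operatorname{rank}\big[I-K\operatorname{diag}(\zeta^{\ell_j}),\;B\big]=N\quad\text{whenever }\operatorname{Log}\zeta=-\sigma\upsilon.\tag{$R_\sigma$}
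$$

For $\varphi\in H^1((0,1),\mathbb C^N)$, let $\eta_j$ and $\tilde\eta_j$ be the values of $|\lambda_j|\varphi_j$ at the inflow and outflow ends of channel $j$. The Fattorini–Hautus condition $(H_s)$ at $s\in\mathbb C$ states that
$$
\Lambda\varphi'+\Sigma^\top\varphi=s\varphi,\qquad\tilde\eta=K^\top\eta,\qquad B^\top\eta+\int_0^1h^\top\varphi\,dx=0\tag{5}
$$
has only the zero solution. The first two equations describe the eigenfunctions of $\mathcal A^\top$. The stabilizability assumption of [1] is $(H_s)$ on some half-plane $\operatorname{Re}s>-\omega$ with $\omega>0$.

**Proposition IV.1.** *Let $\omega\geq0$.*

1. *If $(R_\sigma)$ fails for some $\sigma>-\omega$, then (1) is not open-loop $\omega$-stabilizable.*
2. *If $(R_\sigma)$ holds for $\sigma\geq-\omega$ and $(H_s)$ holds for $\operatorname{Re}s\geq-\omega$, then (1) is $\omega$-stabilizable.*
3. *If $(R_\sigma)$ and $(H_s)$ hold for all $\sigma$ and $s$, and $\operatorname{rank}[K,B]=N$, then (1) is exactly controllable.*
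4. *If $\operatorname{rank}[K,B]<N$, then (1) is not exactly controllable.*

The proof is given in Appendix B.

## V. Generic Analysis of the Rank Conditions

### A. Sparse Systems with Prescribed Moduli

Let $n=n_1+n_2$ and write points of $(\mathbb C^*)^n$ as $z=(\eta,\zeta)$. Let $A_1,\dots,A_p$ be nonempty finite subsets of $\mathbb Z^n$, and set $D=\sum_j|A_j|$. For $c\in\mathbb R^D$, consider the system
$$
\sum_{a\in A_j}c_{ja}z^a=0\quad(1\le j\le p),\qquad\operatorname{Log}\zeta+\sigma\upsilon=0,\tag{6}
$$
with unknown $(z,\sigma)\in(\mathbb C^*)^n\times\mathbb R$.

For $J\subset\{1,\dots,p\}$, let $L_J\subset\mathbb Q^n$ be the span of the differences $a-a'$ with $a,a'\in A_j$ and $j\in J$. Let $\rho(J)=\dim L_J$, and let $\rho^0(J)$ be the dimension of the projection of $L_J$ on $\mathbb Q^{n_1}$.

**Theorem V.1.** *Let $\upsilon$ have rationally independent entries.*

1. *If $2|J|>\rho(J)+\rho^0(J)+1$ for some $J$, then the set of $c\in\mathbb R^D$ for which (6) has a solution is null.*
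2. *Otherwise, there is a nonempty open set of $c\in\mathbb R^D$ for which (6) has a solution with $\sigma>0$.*

We use two known results.

**Lemma V.1 (Rado's theorem, defect form [18]).** *Let $V_1,\dots,V_p$ be subspaces of a finite-dimensional vector space. The maximal rank of a family $(\xi_j)$ with $\xi_j\in V_j$ is*
$$\min_J\Big(\dim\sum_{j\in J}V_j+p-|J|\Big).$$

**Lemma V.2 ([19, Theorem 3]).** *Let $Y$ be an irreducible closed subvariety of a complex torus. Then*
$$\dim_{\mathbb R}\operatorname{Log}Y=\min_H\big(2\dim_{\mathbb C}\overline{H\cdot Y}-\dim_{\mathbb C}H\big),$$
*where $H$ ranges over all subtori.*

*Proof of Theorem V.1.* Let $X_c\subset(\mathbb C^*)^n$ be the zero set of the $p$ polynomials. The group $\mathbb R^n$ acts on real coefficients by $(g\cdot c)_{ja}=c_{ja}e^{-a\cdot g}$. This action gives $X_{g\cdot c}=e^gX_c$, and so translates $\operatorname{Log}X_c$ by $g$.

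**Step 1: the overdetermined case.** Let $J$ be as in item 1, and write $\rho,\rho^0$ for its two ranks. Let $X^J_c$ be the zero set of the equations indexed by $J$. Each equation is a nontrivial linear condition on its own coefficients. The complex pairs $(c,z)$ with $z\in X_c^J$ therefore form a variety of dimension $D+n-|J|$. Hence $\dim X_c^J\le n-|J|$ for $c$ outside a proper algebraic set. Fix such a real $c$.

Choose a basis of $\mathbb Z^n$ whose first $\rho$ vectors span $L_J\cap\mathbb Z^n$. These vectors define a surjective linear map $\Pi:\mathbb R^n\to\mathbb R^\rho$. In the corresponding monomial coordinates,
$$X^J_c=Y\times(\mathbb C^*)^{n-\rho},\qquad\dim Y\le\rho-|J|.$$
If (6) has a solution for the coefficients $g\cdot c$, then
$$\Pi g\in\Pi(\mathbb R^{n_1}\times\mathbb R\upsilon)-\operatorname{Log}Y.$$
The right-hand side is a finite union of smooth images of manifolds of dimension at most
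$$\rho^0+1+2(\rho-|J|)<\rho.$$
So these $g$ form a null set.

The set $\mathcal N$ of coefficients for which (6) is solvable is a countable union of compact sets, hence measurable. By Fubini's theorem, $\{c:g\cdot c\in\mathcal N\}$ is null for some $g$. Since $g$ acts by a linear isomorphism, $\mathcal N$ is null. This proves item 1.

From now on, assume that
$$2|J|\le\rho(J)+\rho^0(J)+1\quad\text{for all }J.\tag{7}$$

**Step 2: a generic point with real coefficients.** Let $\mathcal V$ be the variety of complex pairs $(c,z)$ with $z\in X_c$. In the coordinates $b_{ja}=c_{ja}z^a$, it is the product of the torus and the linear space $\{\sum_ab_{ja}=0\text{ for all }j\}$. It is thus irreducible, defined over $\mathbb Q$, and of dimension $D+n-p$. Call a point *generic* if it lies in no proper subvariety of $\mathcal V$ defined over $\mathbb Q$.

In logarithmic coordinates, the differential of the $j$th equation is the linear form $\xi_j=\sum_ab_{ja}\,a$ on $\mathbb C^n$. On $\mathcal V$, the forms $\xi_j$ range independently over the spaces $L_{\{j\}}\otimes\mathbb C$. By Lemma V.1, at a generic point and for every rational subspace $R\subset\mathbb C^n$,
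$$
\operatorname{rank}(\xi_j|_R)_j=\min_J\big(\dim L_J|_R+p-|J|\big).\tag{8}
$$

Since $\rho^0\le\rho$, (7) gives $|J|\le\rho(J)$. By (8) with $R=\mathbb C^n$, the $\xi_j$ are independent at generic points. The projection $\mathcal V\to\mathbb C^D$ is therefore dominant. Its image is constructible over $\mathbb Q$, so it contains every $c$ with algebraically independent entries. Fix such a $c$ that is *real*.

Let $X$ be an irreducible component of $X_c$. It has dimension at least $n-p$. Choose $z\in X$ whose transcendence degree over $\mathbb Q(c)$ is $\dim X$. Then $(c,z)$ has transcendence degree at least $\dim\mathcal V$ over $\mathbb Q$, so it is generic. In particular, $X$ is smooth at $z$, with logarithmic tangent space $E=\bigcap_j\ker\xi_j$ of dimension $n-p$. From (8),
$$
\dim(E+R)=n+\min_J\big(\dim L_J|_R-|J|\big).\tag{9}
$$

**Step 3: dimension of the amoeba.** Let $Y\subset(\mathbb C^*)^{n_2}$ be the closure of the projection of $X$. Let $H$ be a subtorus of codimension $k$, and set $R=\mathbb C^{n_1}\times\operatorname{Lie}H$. Then
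$$\dim L_J|_R\geq\rho(J)-k,\qquad\dim L_J|_R\geq\rho^0(J).$$
Adding these inequalities and using (7) gives $2(\dim L_J|_R-|J|)\geq-1-k$.

The differential at $(1,z)$ of the natural map $H\times X\to H\cdot Y$ has rank $\dim(E+R)-n_1$. Hence, by (9),
$$
2\dim\overline{H\cdot Y}-\dim H\geq2n_2-1-k-(n_2-k)=n_2-1.
$$
Lemma V.2 now yields $\dim_{\mathbb R}\operatorname{Log}Y\geq n_2-1$.

**Step 4: the growth rate supplies the last direction.** Let $X^\circ$ be the nonempty Zariski-open subset of $X$ on which the $\xi_j$ are independent. Its projection is dense in $Y$. The semialgebraic set
$$\mathcal M=\{(|\zeta_1|,\dots,|\zeta_{n_2}|):(\eta,\zeta)\in X^\circ\}$$
therefore has dimension at least $n_2-1$. We claim that $\operatorname{Log}\mathcal M+\mathbb R\upsilon$ has nonempty interior.

This is clear if $\dim\mathcal M=n_2$. Otherwise, a nonzero polynomial $\sum_\alpha P_\alpha u^\alpha$ vanishes on $\mathcal M$, and $\mathcal M$ contains a piece of smooth hypersurface. If the vector field $u\mapsto(\upsilon_ku_k)_k$ were everywhere tangent to this piece, the piece would contain an arc of an orbit. We would then have
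$$\sum_\alpha P_\alpha u^\alpha e^{t\,\alpha\cdot\upsilon}=0$$
for some $u$ with positive entries and all small $t$. This is impossible, because the numbers $\alpha\cdot\upsilon$ are distinct. So the field is transversal somewhere, and the claim follows.

By Sard's theorem, the map $(z,\sigma)\mapsto\operatorname{Log}\zeta+\sigma\upsilon$ on $X^\circ\times\mathbb R$ is a submersion at some point with $z=z_0=(\eta_0,\zeta_0)$. Its differential does not depend on $\sigma$. Set $g=(0,-\operatorname{Log}\zeta_0-\upsilon)$. Then $(e^gz_0,1)$ solves (6) for the real coefficients $g\cdot c$. At this solution, the real differential of (6) with respect to $(z,\sigma)$ is onto $\mathbb C^p\times\mathbb R^{n_2}$. The implicit function theorem gives a solution with $\sigma>0$ for all nearby real coefficients. ∎

### B. Traps and the Fattorini–Hautus Condition

Assign to each edge of $G_S(J)$ the vector $(e_i,\text{length})\in\mathbb Q^N\times\mathbb R$, where $i$ is its row. Let $L_S(J)$ be the $\mathbb Q$-span of the differences of such vectors over pairs of edges with a common column. Let $\rho_S(J)$ be its dimension, and $\rho^0_S(J)$ the dimension of its projection on $\mathbb Q^N$.

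**Lemma V.3.** *We have $\delta_S(J)=2|J|-\rho_S(J)-\rho^0_S(J)$.*

*Proof.* The elements of $L_S(J)$ are the rational combinations of edge vectors whose weights sum to zero at each column. Their projections are the vectors on the rows that sum to zero on each component. Thus $\rho^0_S=\nu_S-\kappa_S$. The projection vanishes exactly when the weights also sum to zero at each row. Such weights are spanned by the cycles, taken with alternating signs. Thus $\rho_S=\rho_S^0+q_S$, and (2) gives the result. ∎

**Proposition V.1.** *If there is no trap, then $(R_\sigma)$ holds for all $\sigma\in\mathbb R$, for all gains outside a null and meagre set. If there is a trap, then $(R_\sigma)$ fails for some $\sigma>0$ on a nonempty open set of gains.*

*Proof.* For an input $j$, write $K_{ij}=B_{ij}$ and $\ell_j=0$. Condition $(R_\sigma)$ fails if and only if its matrix has a nonzero left null vector $\eta$ for some admissible $\zeta$. If $S$ is the support of $\eta$, this reads
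$$
\mathbf 1_{j\in S}\,\eta_j-\sum_{i\in S,\;j\to i}K_{ij}\,\zeta^{\ell_j}\eta_i=0\quad(j\in\bar S),\qquad\operatorname{Log}\zeta=-\sigma\upsilon,\tag{10}
$$
with $\eta\in(\mathbb C^*)^S$.

This is a system of the form (6). The monomials of equation $j$ are distinct and correspond to the edges at column $j$. Since $\ell\mapsto\ell\cdot\upsilon$ is injective on $\mathbb Q^{n_2}$, the two ranks are $\rho_S$ and $\rho^0_S$. By Lemma V.3, condition (7) says exactly that $S$ is a trap.

The coefficients of (10) are distinct free gains up to sign, except for the coefficient $1$ of $\eta_j$. Solvability is unchanged when an equation is multiplied by a nonzero real number, so this normalization affects neither conclusion of Theorem V.1. We apply that theorem to each of the finitely many sets $S$. Finally, a null set that is a countable union of compact sets is meagre. ∎

**Proposition V.2.** *Assume that the pattern is accessible and that the gain on every arc is nonzero. Then, for $(\Sigma,h)$ in a residual subset of $\mathcal C$, condition $(H_s)$ holds for all $s\in\mathbb C$.*

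The proof is a transversality argument, given in Appendix C.

### C. Proof of the Main Result

*Proof of Theorem III.1.* The first assertion of item 1 follows from Propositions V.1, V.2 and IV.1(2). By Hall's marriage theorem, the absence of dilations means that some $N\times N$ minor of $[K,B]$ is a nonzero polynomial on $\mathcal G$. Proposition IV.1(3) then gives the second assertion. If there is a dilation, all these minors vanish, and item 4 follows from Proposition IV.1(4). Item 2 follows from Propositions V.1 and IV.1(1).

For item 3, let $\mathcal Z$ be a set of subsystems that violates accessibility. Its state evolves autonomously. For real $s$, let $\Delta(s)$ be the determinant of the map $\psi(0)\mapsto r-Ky$, where $\psi$ solves $\Lambda\psi'=(\Sigma-s)\psi$ on $\mathcal Z$ and $r,y$ are its traces.

Choose channels $i,l$ in one subsystem of $\mathcal Z$ with $\lambda_i>0>\lambda_l$. Set $\Sigma_{il}=\Sigma_{li}=\pi|\lambda_i\lambda_l|^{1/2}$, and set all other coefficients to zero. Then $\Delta(s)$ is a positive multiple of $\psi_l(1)$, computed with $\psi(0)=e_l$. At $s=0$, this value is $\cos\pi=-1$. For $\gamma=s(\tau_i+\tau_l)/2>\pi$, it is a positive multiple of
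$$\cosh\beta+\frac\gamma\beta\sinh\beta>0,\qquad\beta=\sqrt{\gamma^2-\pi^2}.$$
The change of sign persists on a neighborhood in $\mathcal G\times\mathcal C$. There the autonomous part has a positive eigenvalue, so (1) is unstabilizable. ∎

**Remark V.1.** Suppose that the uncontrolled principal part is exponentially stable, as assumed in [1]. Proposition IV.1(1) shows that $(R_\sigma)$ holds for $\sigma\geq0$. If the pattern is accessible and its gains are nonzero, (1) is then $0$-stabilizable for a residual set of $(\Sigma,h)$, whatever cycles it contains. Traps still matter in this regime. Replacing $K$ by $K\operatorname{diag}(e^{-a\tau_j})$ shifts the values of $\sigma$ at which $(R_\sigma)$ fails by $-a$. A trap therefore yields open sets of gains with arbitrarily small $K$ on which the attainable decay rate is bounded.

## VI. Application to Networks with Cycles

Throughout this section, $\tau_1,\dots,\tau_N$ are rationally independent.

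### A. Detection of Traps

**Algorithm 1 (Search for a trap).** For each node $j_0$:

1. Let $S$ be the set of all channels.
2. While some $J\subset\bar S$ satisfies $\delta_S(J)>\mathbf 1_{j_0\in J}$, choose an inclusion-minimal such $J$ and delete the rows of $G_S(J)$ from $S$.
3. If $S\neq\emptyset$, return $S$.

If no run returns a set, report that there is no trap.

A column with a single edge has $\delta_S=2$, so its row can be deleted. This special case is the zero forcing rule from network controllability [23].

*Proof of Theorem III.2.* A returned set is a trap by definition. Conversely, let $S_0$ be a trap. By Lemma V.3, $\delta_{S_0}$ is supermodular, because dimensions of sums of subspaces are submodular. The sets $J$ with $\delta_{S_0}(J)=1$ are thus closed under intersection, and the empty set is not among them. Hence there is a node $j_0$ with
$$\delta_{S_0}(J)\le\mathbf 1_{j_0\in J}\quad\text{for all }J\subset\bar S_0.$$
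We show that the run for this $j_0$ never deletes a channel of $S_0$.

Suppose that $S\supset S_0$ and that the chosen $J$ has a row in $S_0$. Then $J_0=J\cap\bar S_0$ is nonempty. By minimality, $J_1=J\setminus J_0$ satisfies $\delta_S(J_1)\le\mathbf 1_{j_0\in J_1}$.

Both $L_{S_0}(J_0)$ and $L_S(J_1)$ lie in $L_S(J)$. The first involves only the $e_i$ and $\tau_i$ with $i\in S_0$, and the second only those with $i\notin S_0$. By rational independence their sum is direct, and so is the sum of their projections. Therefore
$$\delta_S(J)\le\delta_{S_0}(J_0)+\delta_S(J_1)\le\mathbf 1_{j_0\in J},$$
a contradiction.

Treating the $\tau_j$ as independent symbols, we compute $\delta_S$ from the ranks of two matrices with entries $0,\pm1$. The function $\mathbf 1_{j_0\in J}-\delta_S(J)$ is submodular, so it can be minimized in polynomial time [24]. A minimal violating set is obtained by discarding nodes one at a time, as long as the remaining nodes contain a violating set. Each run performs at most $N$ deletions. ∎

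### B. Junction Networks

In a *junction network*, the two ends of each subsystem lie at two distinct junctions. Each channel departs from one of them and arrives at the other. Each input arrives at one junction, and there is no in-domain actuation. There is an arc $j\to i$ exactly when $i$ departs from the junction at which $j$ arrives. A connected junction network with at least one input is accessible.

For a set $W$ of junctions and $v\in W$, define
$$k_v=\#\{\text{channels from }v\text{ to }W\}-\#\{\text{channels from outside }W\text{ to }v\}-\#\{\text{inputs at }v\}.$$
For $W'\subset W$, let $e(W')$ be the number of channels with both ends in $W'$. Let $\kappa(W')$ be the number of components of the graph they form on $W'$.

**Proposition VI.1.** *A junction network with rationally independent transit times has a trap if and only if there is a nonempty set $W$ of junctions such that*
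$$
e(W')+\kappa(W')-\sum_{v\in W'}(2k_v-1)\le1\quad\text{for all }W'\subset W.\tag{11}
$$

*Proof.* Let $S$ be a nonempty set of channels, and $W$ the set of junctions from which they depart. If a channel of $S$ arrives outside $W$, its column has a single edge, and $S$ is not a trap. Assume this does not occur. Then $\bar S$ is the set of nodes arriving in $W$. Let $a_v$ be the number of channels of $S$ departing from $v$, and $b_v$ the number of nodes outside $S$ arriving at $v$.

Let $J\subset\bar S$, and let $W'$ be the set of junctions at which its nodes arrive. The space $L_S(J)$ is spanned by two families:

- the vectors $(e_i-e_{i'},0)$, where $i,i'\in S$ depart from the same junction of $W'$;
- one vector $(e_i-e_j,\tau_j)$, with $j\to i\in S$, for each $j\in J\cap S$.

Adding to $J$ a node arriving in $W'$ raises each rank by at most one. So, for fixed $W'$, the quantity $\delta_S(J)$ is largest when $J$ contains all such nodes.

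Take this $J$. Let $\hat e$ and $\hat\kappa$ be defined like $e(W')$ and $\kappa(W')$, using only channels of $S$. Let $f$ be the number of channels of $S$ arriving in $W'$ from outside $W'$. With sums over $W'$,
$$
|J|=\sum b_v+\hat e+f,\qquad\rho_S=\sum(a_v-1)+\hat e+f,\qquad\rho^0_S=\sum(a_v-1)+f+|W'|-\hat\kappa.
$$
Hence
$$\delta_S(J)=\hat e+\hat\kappa-\sum\big(2(a_v-b_v)-1\big).$$

This expression does not increase when a channel with both ends in $W$ is added to $S$. When $S$ contains all such channels, it is the left-hand side of (11). So a trap gives (11). Conversely, (11) for singletons gives $k_v\geq1$. The channels with both ends in $W$ then depart from every junction of $W$, and the same computation shows that they form a trap. ∎

**Corollary VI.1.** *Consider one subsystem with $n$ rightward and $m$ leftward channels and rationally independent transit times. Let $d_0$ inputs act at $x=0$ and $d_1$ other inputs at $x=1$, with all reflection and input gains free. The system is generically rapidly stabilizable if and only if*
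$$d_0\geq n,\quad\text{or}\quad d_1\geq m,\quad\text{or}\quad2(d_0+d_1)\geq n+m-1.$$

*Proof.* The condition $k_v\geq1$ forces $W$ to contain both junctions, where $k_v$ equals $n-d_0$ and $m-d_1$. Then (11) reads $d_0<n$, $d_1<m$ and $2(d_0+d_1)\le n+m-2$. If one of these fails, there is an input, so the pattern is accessible. Apply Theorem III.1. ∎

### C. Non-Actuated Cycles

Consider a ring of $L\geq3$ subsystems, each with one channel in each direction. Mark $p\geq1$ of its junctions. Join each marked junction, by one more such subsystem, to its own leaf carrying one input. No subsystem or junction of the ring is actuated. This junction network is a port-network in the sense of [1].

**Corollary VI.2.** *Let the transit times be rationally independent. If $2p>L$, or if at least two subsystems of the ring have both ends marked, then the network is generically rapidly stabilizable and generically exactly controllable. Otherwise, it is unstabilizable on a nonempty open set of gains, for all in-domain couplings.*

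*Proof.* The pattern is accessible. Each channel is fed by the opposite channel of its subsystem, so there is no dilation.

Let $W$ satisfy (11). A leaf has $k_v\le0$, so it is not in $W$. A junction of the ring has $k_v\geq1$ only if both of its neighbors on the ring are in $W$. The only candidate for $W$ is thus the whole ring. There $2k_v-1$ equals $1$ at marked junctions and $3$ at the others.

For $W'=W$, the left-hand side of (11) is $2p-L+1$. So (11) fails if $2p>L$. Assume now that $2p\le L$. A proper subset $W'$ is a union of paths. A path with $a$ marked and $b$ unmarked junctions contributes
$$2(a+b-1)+1-a-3b=a-b-1.$$
Its marked junctions form at most $b+1$ runs, so this contribution is at most the number of its subsystems with both ends marked. Equality holds when $W'$ is the set of all marked junctions. Hence (11) holds if and only if $2p\le L$ and at most one subsystem has both ends marked. Theorem III.1 concludes. ∎

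Three consecutive marked junctions therefore suffice for every $L$, while $L/2$ alternating ones do not. The conjecture of [1] fails in the form stated there. By Proposition V.2, its Fattorini–Hautus condition is generic on every accessible network. By Corollary VI.2, a non-actuated cycle is even compatible with exact controllability. What remains true is that a sparsely attached ring is a trap.

Traps also occur in trees. Take three branches, of one, one and two subsystems as above, meeting at a junction. Place a single input at the leaf of the first branch. The other four junctions form a path with weights $2k_v-1$ equal to $1,1,3,1$. The computation for paths shows that (11) holds.

## Conclusion

For networks of linear hyperbolic balance laws with constant speeds and independent boundary gains, generic stabilizability is decided by accessibility and traps. Generic exact controllability is decided by these two conditions together with dilations. For rationally independent transit times the test is polynomial, and it identifies exactly when a non-actuated ring is an obstruction. We have not determined the complexity of the test under rational relations between the transit times. Extending the criterion to gains tied by physical junction laws, and selecting a smallest set of actuators that removes all traps, are further open problems.

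## Appendix A. Proof of Lemma IV.1

Fix $t\le T$, and iterate (3) finitely many times. For $t'\le t$, the component $w^0_l(t',x')$ is a finite sum of terms
$$b(t',x')\,f\big(t'-\theta_l(x')+\text{const}\big).$$
Here $b$ is bounded and independent of the data, and $f$ is a component of $U$ or an initial history, extended by zero. Similarly, $(e^{(t-t')\mathcal A_0}g)_i(x)$ is a finite sum of terms $b(t',x)g_k(x')$, where
$$\theta_k(x')=t'-t+\theta_i(x)+\text{const}.$$
In particular, $\partial x'/\partial t'=\lambda_k$.

Insert these expressions into
$$u(t)=\int_0^te^{(t-t')\mathcal A_0}\big(\Sigma w^0(t')+hU(t')\big)\,dt'.$$
In a term containing $\Sigma_{kl}$, the argument of $f$ is affine in $t'$ with slope $1-\lambda_k/\lambda_l\neq0$. After a change of variable, this term is an integral operator in $f$ with bounded kernel on a bounded domain. The terms containing $h$ already have this form. So $(w_0,U)\mapsto u(t)$ is compact for each $t$, with norm bounded on $[0,T]$.

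By (4) and Gronwall's lemma,
$$\|w(T)-w^0(T)\|\le\|u(T)\|+C\int_0^T\|u(t)\|\,dt.$$
Along a weakly null sequence of data, the right-hand side tends to zero by dominated convergence. ∎

## Appendix B. Proof of Proposition IV.1

The reachable space $\mathcal R=\bigcup_t\operatorname{Ran}\Phi_t$ is an increasing union, and it is invariant under $e^{t\mathcal A}$. We use the following observation, as in [16].

**Lemma B.1.** *Let $Z\ne\{0\}$ be a finite-dimensional space that annihilates $\mathcal R$ and is invariant under $(e^{t\mathcal A})^\top$. Then $Z$ contains a nonzero solution of (5) for some $s$.*

*Proof.* The space $Z$ contains an eigenfunction $\varphi$ of $\mathcal A^\top$, with eigenvalue $s$. Integration by parts gives
$$\langle\varphi,\Phi_tU\rangle=\int_0^te^{s(t-t')}\Big(B^\top\eta+\int_0^1h^\top\varphi\,dx\Big)^{\!\top}U(t')\,dt'.$$
This vanishes for all $U$, so the third equation of (5) holds. ∎

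**Proof of item 1.** Let $\eta\ne0$ be a left null vector of the matrix in $(R_\sigma)$ at some $\zeta$. By Kronecker's theorem, there are $s_k=\sigma+it_k$ with $t_k\to\infty$ and $e^{-s_k\tau_j}\to\zeta^{\ell_j}$ for all $j$. Set
$$\varphi^k_j(x)=\tau_j\eta_je^{s_k\theta_j(x)}.$$
These functions have the same positive norm and tend weakly to zero. Since $\eta^\top B=0$, solutions of the principal part satisfy
$$
\frac d{dt}\langle\varphi^k,w^0\rangle=s_k\langle\varphi^k,w^0\rangle+\eta^\top\big(K-\operatorname{diag}(e^{s_k\tau_j})\big)y.
$$
The coefficient of $y$ tends to zero, and (3) bounds $\|y\|_{L^2(0,T)}$ in terms of the data. Together with Lemma IV.1, this shows that for fixed $T$ and any bounded sequence of data $(w_0^k,U^k)$, the solutions of (1) satisfy
$$
\langle\varphi^k,w^k(T)\rangle-e^{s_kT}\langle\varphi^k,w_0^k\rangle\to0.\tag{12}
$$

Suppose that (1) is open-loop $\omega$-stabilizable. The pairs $(w_0,U)$ for which $\|e^{\omega t}U\|_{L^2}+\sup_te^{\omega t}\|w(t)\|$ is finite form a Banach space that projects onto $\mathcal X$. By the open mapping theorem, $U$ can be chosen so that this quantity is at most $C\|w_0\|$. The same holds for complex data. Taking $w_0^k=\overline{\varphi^k}$ in (12) gives $e^{\sigma T}\le Ce^{-\omega T}$ for all $T$. This contradicts $\sigma>-\omega$.

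**Proof of item 2.** *Step 1: the principal part.* By compactness, $(R_\sigma)$ holds for $\sigma\geq-\omega'$ with some $\omega'>\omega$. The matrix
$$\mathsf H(s)=\big[I-K\operatorname{diag}(e^{-s\tau_j}),\;B\big]$$
is bounded on $\operatorname{Re}s\geq-\omega'$. The sum of the moduli of its maximal minors is bounded below there. This follows from compactness on vertical strips, and from the invertibility of the first block for large $\operatorname{Re}s$.

Carleson's theorem [13] states that finitely many bounded holomorphic functions on a half-plane, the sum of whose moduli is bounded below, generate the unit ideal of $H^\infty$. With Cramer's rule, it provides a bounded holomorphic right inverse $\mathsf H^\dagger$ on $\operatorname{Re}s>-\omega'$.

The Laplace transform of (3) is $\mathsf H\operatorname{col}(\hat r,-\hat U)=\hat f$. Here $f$ is the contribution of the initial histories; it is supported in $[0,\max_j\tau_j]$ and $\|f\|_{L^2}\le C\|w_0\|$. Define $(r,U)$ through $\mathsf H^\dagger\hat f$ and take real parts. By the Paley–Wiener theorem, $\|e^{\omega't}(r,U)\|_{L^2}\le C\|w_0\|$. Writing $U=F_0w_0$, we obtain
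$$
\|e^{T\mathcal A_0}+\Phi^0_TF_0\|\le Ce^{-\omega'T}\quad\text{for all }T>0.\tag{13}
$$

*Step 2: the remaining modes.* Choose $T$ with $Ce^{-\omega'T}<e^{-\omega T}$, and let $M=e^{T\mathcal A}+\Phi_TF_0$. By Lemma IV.1, the spectrum of $M$ in $|\mu|\geq e^{-\omega T}$ consists of finitely many isolated eigenvalues of finite multiplicity. Let $P$ be the associated real spectral projection.

We claim that the finite-dimensional pair $(M|_{\operatorname{Ran}P},P\Phi_T)$ is controllable. Otherwise, by the Hautus test, for one of these eigenvalues $\mu$ the finite-dimensional space
$$Z=\{\varphi:M^\top\varphi=\mu\varphi,\ \Phi_T^\top\varphi=0\}$$
is nonzero. In its definition, $M$ may be replaced by $e^{T\mathcal A}$. So $Z$ annihilates $e^{kT\mathcal A}\operatorname{Ran}\Phi_T$ for all $k$, and hence $\mathcal R$. It is therefore invariant under $(e^{t\mathcal A})^\top$. By Lemma B.1, $(H_s)$ fails at some $s$ with $e^{sT}=\mu$. This contradicts the hypothesis, since $\operatorname{Re}s\geq-\omega$.

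By pole placement, there is $F_1$ such that $M+P\Phi_TF_1$ is nilpotent on $\operatorname{Ran}P$. The operator $M+\Phi_TF_1P$ is block triangular, and its spectral radius is less than $e^{-\omega T}$. The feedback $F=F_0+F_1P$ has the required property.

**Proof of item 3.** Let $\operatorname{col}(K^\dagger,B^\dagger)$ be a right inverse of $[K,B]$. Given $w_1\in\mathcal X$, solve the principal part backward from time $T$, with $y=K^\dagger r$ and $U=B^\dagger r$. In reversed time this is again a system of the form (3). We obtain $w_0$ and $U$, depending linearly and boundedly on $w_1$, with
$$e^{T\mathcal A_0}w_0+\Phi_T^0U=w_1,\qquad\|w_0\|\le Ce^{\omega_0T}\|w_1\|,$$
where $C$ and $\omega_0$ do not depend on $T$. Use (13) with $\omega'>\omega_0$. For large $T$,
$$\|\Phi_T^0(U-F_0w_0)-w_1\|\le\tfrac12\|w_1\|.$$
A Neumann series shows that $\Phi^0_T$ is onto.

By Lemma IV.1, $\operatorname{Ran}\Phi_T$ is closed and of finite codimension. Hence $\mathcal R=\operatorname{Ran}\Phi_{T'}$ for some $T'$, and this space is also closed and of finite codimension. Its annihilator is zero by Lemma B.1 and $(H_s)$.

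**Proof of item 4.** Let $\eta\neq0$ satisfy $\eta^\top[K,B]=0$. Solutions of (3) starting from rest satisfy $\eta^\top r\equiv0$. So every $w\in\operatorname{Ran}\Phi^0_T$ satisfies
$$\sum_j\eta_jw_j\big(\theta_j^{-1}(t)\big)=0\quad\text{for almost all }t\in(0,\min_{1\le j\le N}\tau_j).$$
Thus $\operatorname{Ran}\Phi_T^0$ has infinite codimension. By Lemma IV.1, $\Phi_T$ cannot be onto. ∎

## Appendix C. Proof of Proposition V.2

Let $\varphi\neq0$ solve (5). Let $\mathcal Z$ be the set of subsystems on which $\varphi$ is not identically zero, and $N'$ the number of their channels. By uniqueness for linear differential equations, the restriction of $\varphi$ to each of these subsystems vanishes nowhere.

**Step 1: a finite-dimensional system.** Since $\tilde\eta=K^\top\eta$, the values $\varphi(0)$ and $\varphi(1)$ on $\mathcal Z$ are fixed linear functions $E_0\eta$ and $E_1\eta$ of $\eta\in\mathbb C^{N'}$. For arbitrary $(s,\eta)$, let $\varphi$ denote the solution on $\mathcal Z$ of the differential equation in (5) with $\varphi(0)=E_0\eta$. We retain the $N'$ equations
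$$\varphi(1)=E_1\eta,\tag{14}$$
and one more equation, chosen as follows.

- If some input $j$ acts in-domain on a subsystem of $\mathcal Z$, take the $j$th component of the third equation of (5).
- Otherwise, accessibility provides a node $j$ outside $\mathcal Z$ with an arc into $\mathcal Z$. Take $\sum_iK_{ij}\eta_i=0$, with $B_{ij}$ in place of $K_{ij}$ if $j$ is an input. This is a nontrivial equation in $\eta$ alone.

These $N'+1$ equations follow from (5). They are linear in $\eta$, and holomorphic in $s$ and in the complexified coefficients $(\Sigma,h)$.

**Step 2: transversality.** Assume that no free entry of $\Sigma$ vanishes identically. This holds on an open dense subset of $\mathcal C$. Consider a solution that is nonzero on every subsystem of $\mathcal Z$. We claim that the derivative of (14) along complex variations $\delta\Sigma$ is onto.

It suffices to treat one subsystem. If $\psi$ solves $\Lambda\psi'=(\Sigma-s)\psi$, then
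$$\psi(1)^\top\Lambda\,\delta\varphi(1)=-\int_0^1\varphi^\top\delta\Sigma\,\psi\,dx.$$
If the derivative is not onto, there is thus a nowhere vanishing $\psi$ with $\varphi_i\psi_l\equiv0$ for all $i\neq l$. At each $x$, the vectors $\varphi$ and $\psi$ then have a single nonzero component, with the same index $i$. By continuity, this index does not depend on $x$. The equation for $\varphi$ now gives $\Sigma_{il}\equiv0$ for $l\ne i$, a contradiction.

In the first case of Step 1, variations of $h$ move the additional equation and leave (14) unchanged. In the second case, variations of $\eta$ move it, and variations of $\Sigma$ do not. So in both cases the derivative of all $N'+1$ equations with respect to $(\eta,\Sigma,h)$ is onto.

**Step 3: dimension count.** For an integer $k\geq1$, let $\mathcal K$ be the compact set of $(s,\eta)$ such that $|s|\le k$, $|\eta|=1$, and $E_0\eta$ has norm at least $1/k$ on each subsystem of $\mathcal Z$. Let $\mathcal N_{\mathcal Z,k}\subset\mathcal C$ be the set of coefficients for which the $N'+1$ equations have a solution in $\mathcal K$. It is closed. These countably many sets cover all failures of $(H_s)$, so it remains to show that each has empty interior.

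Fix $(\Sigma,h)$ as in Step 2. By compactness, there is a finite-dimensional real subspace $V\subset\mathcal C$ such that variations in $\eta$ and in its complexification $V_{\mathbb C}$ already give surjectivity at all solutions in $\mathcal K$. For small perturbations in $V_{\mathbb C}$, the solutions in $\mathcal K$ then lie in a complex submanifold of $V_{\mathbb C}\times\mathbb C\times\mathbb P^{N'-1}$ of dimension
$$\dim V+N'-(N'+1)=\dim V-1.$$

By the constant rank theorem and induction on the dimension, its projection on $V_{\mathbb C}$ is a countable union of complex submanifolds of positive codimension. Each of them lies locally in the zero set of a nonzero holomorphic function, so it meets $V$ in a null set. Hence arbitrarily small real perturbations of $(\Sigma,h)$ lie outside $\mathcal N_{\mathcal Z,k}$. ∎

## References

[1] A. Braun, J. Auriol, and L. Brivadis, "Stabilization of 1D linear hyperbolic balance laws by integral difference control and application to networks stabilization," arXiv:2607.21060, 2026.

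[2] A. Braun, J. Auriol, and L. Brivadis, "Stabilization of integral difference equations by solving a corona problem," arXiv:2603.18703, 2026.

[3] G. Bastin and J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[4] L. Hu, F. Di Meglio, R. Vazquez, and M. Krstic, "Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[5] J.-M. Coron, L. Hu, and G. Olive, "Finite-time boundary stabilization of general linear hyperbolic balance laws via Fredholm backstepping transformation," *Automatica*, vol. 84, 2017.

[6] L. Hu and G. Olive, "Control of 1D first-order linear hyperbolic systems: a brief survey," arXiv:2610.00139, 2026.

[7] R. Dáger and E. Zuazua, *Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures*. Springer, 2006.

[8] K. Ammari, A. Duca, R. Joly, and K. Le Balc'h, "The graph geometric control condition," arXiv:2503.18864, 2025.

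[9] Y. Chitour, S. Fueyo, G. Mazanti, and M. Sigalotti, "Approximate and exact controllability criteria for linear one-dimensional hyperbolic systems," arXiv:2310.04088, 2023.

[10] C.-T. Lin, "Structural controllability," *IEEE Trans. Automat. Control*, vol. 19, 1974.

[11] J. van der Woude, T. Boukhobza, and C. Commault, "On structural behavioural controllability of linear discrete time systems with delays," *Systems Control Lett.*, vol. 119, 2018.

[12] E. B. Lee and A. W. Olbrot, "On reachability over polynomial rings and a related genericity problem," *Internat. J. Systems Sci.*, vol. 13, 1982.

[13] L. Carleson, "Interpolations by bounded analytic functions and the corona problem," *Ann. of Math.*, vol. 76, 1962.

[14] A. F. Neves, H. de Souza Ribeiro, and O. Lopes, "On the spectrum of evolution operators generated by hyperbolic systems," *J. Funct. Anal.*, vol. 67, 1986.

[15] L. Hu and G. Olive, "Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls," *J. Math. Pures Appl.*, vol. 148, 2021.

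[16] M. Duprez and G. Olive, "Compact perturbations of controlled systems," *Math. Control Relat. Fields*, vol. 8, 2018.

[17] J. K. Hale and S. M. Verduyn Lunel, "Strong stabilization of neutral functional differential equations," *IMA J. Math. Control Inform.*, vol. 19, 2002.

[18] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942; H. Perfect, "A generalization of Rado's theorem on independent transversals," *Proc. Cambridge Philos. Soc.*, vol. 66, 1969.

[19] J. Draisma, J. Rau, and C. H. Yuen, "The dimension of an amoeba," *Bull. Lond. Math. Soc.*, vol. 52, 2020. Theorem numbering as in arXiv:1812.08149.

[20] J. Draisma, S. Eggleston, R. Pendavingh, J. Rau, and C. H. Yuen, "The amoeba dimension of a linear space," arXiv:2303.13143, 2023.

[21] M. Nisse, "On the volume of amoebas of complete intersections," arXiv:2611.20829, 2026.

[22] H. Logemann, R. Rebarber, and G. Weiss, "Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop," *SIAM J. Control Optim.*, vol. 34, 1996.

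[23] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[24] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory Ser. B*, vol. 80, 2000.
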